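# Sharp Recovery Thresholds for Multi-relational Sparse Networks with Many Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharyya and Chatterjee measure the signal in a multilayer block model by $\lambda$, the average over layers of the smallest eigenvalue of the squared normalized connectivity matrix. With $n$ nodes, $K$ equal communities and degree parameter $d$, their guarantee needs order $K^{10}/(d\lambda^4)$ layers. We ask how many layers are needed when computation is unrestricted, assuming $K\to\infty$, $1\le d\le K$ and $K^2/n\ll\lambda\ll K/(d\log K)$.

Put $s=nd\lambda/K^3$. We prove that the minimax threshold for labelling a positive fraction of the nodes correctly is $4n\log K/(K^2F_1(s))$ layers, where $F_1$ is given by the free entropy of a two-point law freely convolved with the semicircle law. Independent random reflections are least favourable. When $s\to\infty$ or $s\to0$, this is also the threshold for consistent recovery, and it is asymptotic to $4K\log K/(d\lambda)$ or $8K^4\log K/(nd^2\lambda^2)$ respectively.

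If the eigenvalue condition is placed only on the sum of the squared matrices, the minimax error jumps from one to zero at the same expression with $s-\log(1+s)$ in place of $F_1(s)$. For $s$ of constant order the two thresholds differ, and we locate consistent recovery under the layerwise condition only between them.

## 1. Introduction

A multi-relational network records several kinds of interaction on one set of nodes. If the layers share their communities, pooling them can reveal structure that no single layer shows. We study how many layers this takes when the connectivity of every layer is unknown.

Bhattacharyya and Chatterjee [4] cluster a pruned sum of squared adjacency matrices. For $T$ layers and $K$ equal communities, the hypothesis of their Theorem 4.1 reads
$$\lambda n/K^2>7,\qquad T>CK^{10}/(d\lambda^4).\tag{1.1}$$
Their argument for optimality concerns one layer and two communities, so it leaves open how far (1.1) can be improved. Their parameter $\lambda$ is distinctive because it takes the smallest eigenvalue *within each layer* before averaging. A connectivity matrix with independent random entries has very small singular values, so this usual source of hard examples is unsuitable.

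Minimax rates for assortative layers are given in [8, 21], and a least squares method for general layers in [13]. Lei and Lin [14] analyse a spectral method under a weaker condition, which averages before taking the smallest eigenvalue. The closest lower bound is due to Lei, Zhang and Zhu [15]. For two communities with a fixed contrast, they place the information-theoretic threshold at $Td\asymp1$ and give evidence of a computational gap. They also ask for an information-theoretic upper bound under the general condition of [14]. Recent papers give sharp thresholds for two communities and boundedly many layers [11], and evidence of computational barriers for growing $K$ [16], in models with specified connectivity.

For one layer with many symmetric communities, thresholds up to constants appear in [2, 9]. Even, Giraud and Verzelen [10] find a low-dimensional and a high-dimensional regime in Gaussian clustering and biclustering, up to constant or logarithmic factors. Our two extreme regimes are analogous to theirs. Free entropy is known to describe the mutual information of rotationally invariant matrix denoising [17, 22], and the associated denoiser is due to [7]. The two-point spectrum is one of the examples in [22]. To our knowledge, neither its extremality nor its role in community detection has been noticed.

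### 1.1. Contributions of this work

All results concern equal communities and hold under Assumption A in §2.3.

- (a) Under the layerwise condition of [4], we find the minimax threshold for weak recovery with its exact constant. Outside the window $K^3\asymp nd\lambda$, it is also the threshold for consistent recovery.
- (b) Under the pooled condition of [14], we find the exact threshold for both kinds of recovery, including in that window. This answers the question of [15] in our many-community regime.
- (c) The upper bounds allow arbitrary dependence among the connectivity matrices, while the lower bounds use independent ones.
- (d) We give an area formula for free Fisher information and use it to identify the least favourable spectrum with a gap.

The upper bounds use the relation between information and filtering for counting processes (see [1]). They also use a conditioning argument in the spirit of pinning [19], with the pinned set chosen by an optimization. The lower bounds follow the all-or-nothing strategy of [20, 23], in which a small divergence from a null model rules out estimation.

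### 1.2. Structure of the paper

The model is in §2, the hard examples are in §3, and the theorems are in §4. Open questions are in §5. Appendices A–C contain the proofs.

## 2. Multi-relational Network Data and Model

### 2.1. Notations

We write $\mathbf 1$, $\mathbf I$ and $\mathbf J$ for the all-ones vector, the identity matrix and the all-ones matrix. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Entropy, mutual information and relative entropy are $H$, $I$ and $\mathrm{KL}$. The constant $C$ may change from line to line.

The standard semicircle law is $\mathrm{sc}$, and $\boxplus$ is free convolution. We put
$$\nu_r=\tfrac12(\delta_{\sqrt r}+\delta_{-\sqrt r}),\qquad \Sigma(\rho)=\iint\log|x-y|\,d\rho(x)\,d\rho(y).$$
Throughout, $N$ is a $K\times K$ GOE matrix with entry variances $(1+\delta_{ab})/K$.

### 2.2. Multilayer stochastic block model

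Let $n=Km$ and $p=d/n$. Let $\mathcal Z$ be the set of labellings $z:[n]\to[K]$ whose classes all have size $m$. Given $z\in\mathcal Z$ and symmetric matrices $M_t\in[0,1]^{K\times K}$, we observe independent variables
$$A^{(t)}_{ij}\sim\mathrm{Bernoulli}\big(p\,(M_t)_{z_iz_j}\big),\qquad i<j,\quad t\in[T].$$
Thus $pM_t$ is the matrix $\mathbf B^{(t)}$ of [4], and $d$ bounds the expected degrees.

The loss $\ell(z,z')$ is the fraction of nodes on which $z$ and $z'$ disagree, minimized over permutations of the labels.

### 2.3. Community structure

For $M=(M_t)_{t\le T}$, define the *layerwise class* and the *pooled class* by
$$\Theta_1=\Big\{M:\frac1T\sum_t\lambda_{\min}(M_t^2)\ge\lambda\Big\},\qquad 
\Theta_2=\Big\{M:\lambda_{\min}\Big(\frac1T\sum_tM_t^2\Big)\ge\lambda\Big\}.$$
Then $\Theta_1\subset\Theta_2$. The minimax risks are
$$\mathcal R_j=\inf_{\hat z}\ \sup_{z\in\mathcal Z,\,M\in\Theta_j}\mathbb E\,\ell(z,\hat z),$$
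where $\hat z$ ranges over randomized $\mathcal Z$-valued estimators. *Weak recovery* means $\limsup\mathcal R_j<1$, and *consistent recovery* means $\mathcal R_j\to0$.

**Assumption A.** As $n\to\infty$,
$$K\to\infty,\qquad 1\le d\le K,\qquad \lambda n/K^2\to\infty,\qquad d\lambda\log K/K\to0.$$

The third condition strengthens the first condition in (1.1). For fixed $d\ge1$ and $\lambda>0$, Assumption A says only that $K\to\infty$ and $K=o(\sqrt n)$.

The signal-to-noise ratio of one block in one layer is
$$s=m^2p\lambda/K=nd\lambda/K^3.$$
Define
$$F_1(s)=s-\tfrac12-2\Sigma(\nu_s\boxplus\mathrm{sc}),\qquad F_2(s)=s-\log(1+s),\qquad T_j=\frac{4n\log K}{K^2F_j(s)}.$$
Lemma A.4 shows that $F_1>F_2$ on $(0,\infty)$, and that $F_1/F_2\to1$ at both ends.

## 3. Least Favourable Networks

Let $k=K-1$. We use two lists of $k$ eigenvalues. Each lies in $[-2,2]$, sums to zero and has mean square $1+o(1)$.

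- *List 1* has $\lceil k/2\rceil$ entries equal to $1$, and the rest equal to $-\lceil k/2\rceil/\lfloor k/2\rfloor$.
- *List 2* consists of the $i/(k+1)$-quantiles of $\mathrm{sc}$, for $i\in[k]$.

Take a uniformly rotated symmetric operator on $\mathbf 1^\perp$ with List $j$ as its spectrum. Multiply it by an independent fair sign and extend it by $O^0\mathbf 1=0$ to a $K\times K$ matrix $O^0$. For List 1 this is a random reflection of $\mathbf 1^\perp$, up to a parity correction. Let $O$ have the law of $O^0$ conditioned on
$$\mathcal G=\Big\{\max_{a,b}|O^0_{ab}|\le C_0\sqrt{\log K/K},\quad \sum_{a,b}(O^0_{ab})^4\le C_0\Big\},$$
where $C_0$ is a large absolute constant.

Put $\delta_n=C_0\sqrt{2\lambda\log K/K}=o(1)$ and $p_0=p/(1+\delta_n)$. For $\lambda'\in[\lambda,2\lambda]$ and independent copies $O_t$ of $O$, set
$$p\,(M_t)_{ab}=1-\exp\big\{-p_0\big(1+\sqrt{\lambda'}\,(O_t)_{ab}\big)\big\}.\tag{3.1}$$
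The entries of $M_t$ lie in $[0,1]$. Let $\pi_j$ be the resulting prior, with $z$ uniform on $\mathcal Z$ and independent of $M$.

**Lemma 3.1.** *Under Assumption A, $\mathbb P(\mathcal G)\to1$. There is $\lambda'=(1+o(1))\lambda$ such that $\pi_1(M\in\Theta_1)=1$ for large $n$, and $\pi_2(M\in\Theta_2)\to1$ uniformly over $T\ge T_1/2$. With $c=(1-e^{-p_0})/p$, both priors satisfy*
$$\|M_t-c\mathbf J-\sqrt\lambda\,O_t\|=o(\sqrt\lambda)\quad\text{uniformly.}\tag{3.2}$$

We fix this $\lambda'$ from now on.

## 4. Theoretical Results

### 4.1. Recovery under the layerwise condition

**Theorem 4.1.** *Suppose Assumption A holds, and fix $\eta\in(0,1)$.*

1. *If $T\le(1-\eta)T_1$, then $\mathcal R_1\to1$. In fact, the Bayes risk of $\pi_1$ tends to one.*
2. *If $T\ge(1+\eta)T_1$, then $\limsup\mathcal R_1<1$.*
3. *If $T\ge(1+\eta)T_1$, and either $s\to0$ or $s\to\infty$, then $\mathcal R_1\to0$.*

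**Remark 4.2.** In the two regimes of part 3,
$$T_1\sim\frac{4K\log K}{d\lambda}\quad(K^3\ll nd\lambda),\qquad 
T_1\sim\frac{8K^4\log K}{nd^2\lambda^2}\quad(K^3\gg nd\lambda).$$
For fixed $d$ and $\lambda$, the behaviour changes at $K\asymp n^{1/3}$. Both expressions are then $o(K^2\log K)$, against $K^{10}$ in (1.1).

**Remark 4.3.** The guarantee in [4] is for an explicit spectral algorithm and for the larger loss $K\ell$. Our upper bounds concern $\ell$ and come from the minimax theorem. The estimator may depend on $(K,d,\lambda)$, and we make no claim about its running time. The lower bounds apply to every algorithm.

They also apply to estimators with unequal classes. Suppose class $b$ has $n_b$ nodes, of which $c_b\le m$ are correct. Keep $\min(m,n_b)$ of them at random and redistribute the rest. The resulting balanced estimator has, in expectation, at least $\sum_bc_b^2/(m+n_b)\ge(\sum_bc_b)^2/(2n)$ correct nodes.

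### 4.2. Recovery under the pooled condition

**Theorem 4.4.** *Suppose Assumption A holds, and fix $\eta\in(0,1)$. If $T\le(1-\eta)T_2$, then $\mathcal R_2\to1$. If $T\ge(1+\eta)T_2$, then $\mathcal R_2\to0$.*

**Remark 4.5.** If $s\to s_0\in(0,\infty)$, then $T_2/T_1$ tends to a limit above one. For $T$ between $(1+\eta)T_1$ and $(1-\eta)T_2$, weak recovery is possible under the hypothesis of [4] and impossible under the pooled hypothesis.

### 4.3. Extension to dependent layers

**Corollary 4.6.** *Let $(z,M)$ have any joint law with $\mathbb P(M\in\Theta_j)\to1$, and generate the edges conditionally on $(z,M)$ as in §2.2. Under Assumption A, the upper bounds for $\mathcal R_j$ above also hold for the expected loss of the minimax estimator under this law.*

This follows by conditioning on $(z,M)$. No mixing condition is needed beyond membership in the class. Since $\pi_1$ and $\pi_2$ have independent layers, dependence among the connectivity matrices does not move the thresholds.

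## 5. Conclusion and Future Works

Under Assumption A and with equal communities, the number of layers in (1.1) can be lowered to $T_1$ for weak recovery, and no further. The same holds for consistent recovery unless $s$ is of constant order.

### 5.1. Future works

When $s$ is of constant order, we prove consistency on $\Theta_1$ only above $T_2$. We do not know whether it begins at $T_1$. Unequal communities, degree correction and polynomial-time thresholds are also left open.

## Appendix A. Free Entropy and Spectra with a Gap

We use the following results of Biane [5]. For a probability measure $\mu$ on $\mathbb R$, let
$$G_\mu(\zeta)=\int\frac{d\mu(x)}{\zeta-x},\qquad q_\mu(\zeta)=\int\frac{d\mu(x)}{|\zeta-x|^2},\qquad v(u)=\inf\{w>0:q_\mu(u+iw)\le1\}.$$

- The function $v$ is continuous, at most one, and analytic where it is positive.
- The map $y(u)=u+\operatorname{Re}G_\mu(u+iv(u))$ is an increasing homeomorphism of $\mathbb R$.
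- The law $\rho=\mu\boxplus\mathrm{sc}$ has density $v(u)/\pi$ at $y(u)$.
- The function $\omega(\zeta)=\zeta-G_\rho(\zeta)$ extends continuously to $\mathbb R$, with $\omega(y(u))=u+iv(u)$.

Put $\xi_\rho=2\operatorname{Re}G_\rho$. The free Fisher information of $\rho$ (see [25]) is
$$\Phi(\mu):=\int\xi_\rho^2\,d\rho=\frac{4\pi^2}3\int\rho(y)^3dy\le\frac43.$$
For $\xi\in C_c^\infty$ we have $\int\xi\xi_\rho\,d\rho=\iint\frac{\xi(x)-\xi(y)}{x-y}\,d\rho\,d\rho$. Write $\Phi_r=\Phi(\nu_r)$.

**Lemma A.1.** *For every $\mu$,*
$$\Phi(\mu)=\frac8\pi\int_{\mathbb R}\int_0^\infty w^2\,\big(q_\mu(u+iw)-1\big)_+\,dw\,du.$$
*In particular, $\Phi$ is convex in $\mu$, and $\Phi_r$ is continuous in $r$.*

*Proof.* On a component of $\{v>0\}$, define
$$B(u)=3\int_0^{v(u)}w^2\operatorname{Re}G_\mu(u+iw)\,dw-v(u)^3\operatorname{Re}G_\mu(u+iv(u)).$$
Since $|G_\mu|\le1/w$, we have $|B|\le\frac52v^2$. As $v$ vanishes at infinity, $B$ tends to zero at both ends of the component.

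The Cauchy–Riemann equations give $\partial_u\operatorname{Re}G_\mu=\partial_w(-wq_\mu)$. Also $q_\mu=1$ at $w=v$. Integration by parts in $w$ therefore gives
$$v^3y'+B'=v^3+3\int_0^vw^2\,\partial_w(-wq_\mu)\,dw=6\int_0^vw^2(q_\mu-1)\,dw.$$
Integrate in $u$, sum over the components, and use $\Phi(\mu)=\frac4{3\pi}\int v^3dy$. Continuity in $r$ follows by dominated convergence, since $w^2q_\mu\le1$. ∎

For $\mu=\nu_r$, put $b=u^2+v^2+r$. Where $v>0$, the equation $q_\mu=1$ reads $b^2-b=4ru^2$. So $b\ge1$, and $b$ is nondecreasing in $|u|$. Direct calculation, using $\xi_\rho=2(y-u)$, gives
$$y=2u\Big(1-\frac rb\Big),\qquad y^2+4v^2=2b-3r+2-\frac rb,\qquad y-\xi_\rho(y)=\frac{ry}{b-r}.\tag{A.1}$$

**Lemma A.2.** *If $\mu$ is supported on $\{x^2\ge r\}$, then $\Phi(\mu)+\int x^2d\mu\ge\Phi_r+r$.*

*Proof.* Let $v,y,\omega$ be the functions associated with $\nu_r$. Define the even function
$$h(x)=\frac8\pi\int_{\mathbb R}\int_0^{v(u)}\frac{w^2}{(u-x)^2+w^2}\,dw\,du.$$
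In Lemma A.1 for $\mu$, restrict the integral to $\{w<v(u)\}$ and drop the positive part. This gives $\Phi(\mu)\ge\Phi_r+\int h\,d\mu-h(\sqrt r)$. It remains to show that $x^2+h(x)$ is nondecreasing for $x>0$.

The function $1/(\omega(\zeta)-x)$ is the Cauchy transform of a probability measure. Its mean is $x$, because $\omega(\zeta)=\zeta+O(1/\zeta)$. Its absolutely continuous part has density
$$k_x(y(u))=\frac{v(u)}{\pi[(u-x)^2+v(u)^2]}.$$
Its singular part can sit only at the point where $\omega=x$, and that point is positive. Hence $\int yk_x(y)\,dy\le x$. Also $k_x(y)\ge k_x(-y)$ for $y>0$.

The function $v$ is even, compactly supported and piecewise algebraic, so it is absolutely continuous. By (A.1), $4\,d(v^2)\ge-2y\,dy$ for $u>0$. Shift $u$ by $x$ in the definition of $h$ and differentiate. We find that $h$ is absolutely continuous and, for almost every $x>0$,
$$h'(x)=4\int_{u>0}[k_x(y)-k_x(-y)]\,d(v^2)\ge-2\int_{\mathbb R}y\,k_x(y)\,dy\ge-2x.\qquad∎$$

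Suppose the spectral laws of deterministic symmetric matrices $S$ converge weakly to $\mu$. By Pastur's theorem, those of $S+N$ converge to $\rho=\mu\boxplus\mathrm{sc}$. Let $y_a$ be the eigenvalues of $S+N$ and let $\xi\in C_c^\infty$. Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}[N\xi(S+N)]=\frac1K\,\mathbb E\sum_{a,b}\frac{\xi(y_a)-\xi(y_b)}{y_a-y_b}+O(1).$$
Consequently
$$K^{-1}\mathbb E\|N-\xi(S+N)\|_F^2\to1-\Phi(\mu)+\|\xi-\xi_\rho\|^2_{L^2(\rho)}.\tag{A.2}$$

**Lemma A.3.** *For each $\varepsilon>0$ there are $L<\infty$ and a finite set $\mathcal X\subset C_c^\infty$ with the following property. If $K\ge L$, $r\ge0$ and $S^2\succeq r\mathbf I$, then some $\xi\in\mathcal X$ satisfies*
$$\mathbb E\|N-\xi(S+N)\|_F^2\le K[1-\Phi_r+\varepsilon(1+r)]+\operatorname{tr}\min(S^2-r\mathbf I,L).$$

*Proof.* Let $\xi_1=0,\xi_2,\dots$ be dense in $C_c^\infty$ for the supremum norm. Suppose that for each $j$ the claim fails for $L=j$ and $\mathcal X=\{\xi_1,\dots,\xi_j\}$, at some $(S_j,r_j)$. Let $\mu_j$ be the spectral law of $S_j$.

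Failure at $\xi_1$ shows that $r_j$ and $\int\min(x^2-r_j,j)\,d\mu_j$ are bounded. Along a subsequence, $r_j\to r$ and $\mu_j$ converges to a probability measure $\mu$ on $\{x^2\ge r\}$. Apply (A.2) to each $\xi_i$ and take the infimum over $i$. This gives
$$1-\Phi(\mu)\ge1-\Phi_r+\varepsilon+\int(x^2-r)\,d\mu,$$
which contradicts Lemma A.2. ∎

Part 1 of the next lemma is the formula of [17, 22]. We include a short proof for our priors.

**Lemma A.4.**

1. *For List $j$ and $r_n\to r<\infty$, the relative entropy of $\sqrt{r_n}\,O^0+N$ with respect to $N$ is $K^2F_j(r)/4+o(K^2)$.*
2. *$F_1$ is convex, $F_1(0)=0$, and $rF_1'(r)=r-1+\Phi_r$.*
3. *For $r>0$ we have $F_2'(r)<F_1'(r)\le C\min(r,1)$. Both $F_1$ and $F_2$ are asymptotic to $r^2/2$ at zero and to $r$ at infinity.*

*Proof.* (1) The compression to $\mathbf 1^\perp$ is sufficient, so we work there. After division by $k^2$, the log-likelihood ratio is a function of the empirical spectral law. This function is uniformly Lipschitz in the Wasserstein distance $W_1$, because $\|O^0\|\le2$.

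Under the alternative, the spectral law converges in mean $W_1$ distance to a law $\rho$. For $j=1$ this is $\nu_r\boxplus\mathrm{sc}$, and for $j=2$ it is the semicircle law of variance $1+r$. Let $\mathcal B$ be the $W_1$-ball of radius $\varepsilon$ about $\rho$. Its probability under the alternative tends to one, so
$$k^{-2}\mathrm{KL}=-k^{-2}\log\mathbb P_{\rm null}(\mathcal B)+O(\varepsilon)+o(1).$$
The GOE spectral law obeys a large deviation principle with speed $k^2$ and rate $\frac14\int x^2d\rho-\frac12\Sigma(\rho)-\frac38$ [3]. It holds in $W_1$, since the chi-square tail of $\operatorname{tr}N^2$ gives exponential tightness there. The rate at $\rho$ is $F_j(r)/4$. Let $\varepsilon\to0$.

(2) The relative entropy in (1) equals $\frac14Kr\|O^0\|_F^2-I(O^0;\sqrt r\,O^0+N)$. Gaussian mutual information is concave in $r$ [12], so $F_1$ is convex. The derivative follows by rescaling the free de Bruijn identity [25]. That identity says that the derivative of $\Sigma$ in the variance of the added semicircle law is half the free Fisher information.

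(3) For $\rho=\nu_r\boxplus\mathrm{sc}$ we have $\int y^2d\rho=1+r$ and $\int y\xi_\rho\,d\rho=1$. By (A.1), $\xi_\rho$ is not proportional to $y$. So Cauchy–Schwarz gives $\Phi_r>1/(1+r)$, which is $F_1'>F_2'$. For $r<1$, (A.1) also gives
$$rF_1'(r)=\int(y-\xi_\rho)^2d\rho\le\frac{r^2(1+r)}{(1-r)^2}.$$
Together with $\Phi_r\le4/3$, this proves the remaining claims. ∎

## Appendix B. Upper Bounds

Assumption A and Lemma A.4 give $F_j(s)\asymp\min(s,s^2)$ and
$$\frac m{\log K}\to\infty,\qquad p(1+\sqrt\lambda)\to0,\qquad d^2=o(K^2F_j(s)),\qquad\frac{T_1\min(1,s)}{\log^2K}\to\infty.\tag{B.1}$$
For the last two, note that $Ks=d\lambda n/K^2$ and $T_1\min(1,s)\asymp K\log K/(d\lambda)$. By passing to subsequences, we assume throughout that $s\to s_0\in[0,\infty]$.

The sample space and the action space are finite. By the minimax theorem, $\mathcal R_j$ is the supremum of the Bayes risks of priors on $\mathcal Z\times\Theta_j$. So it suffices to bound the Bayes risk $\mathcal R$ along an arbitrary sequence of such priors.

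Let $U_z$ be the membership matrix of $z$ divided by $\sqrt m$. The overlap $R=U_z^\top U_{z'}$ is doubly stochastic. Its largest inner product with a permutation matrix is $K(1-\ell)$, where $\ell=\ell(z,z')$. Cauchy–Schwarz and Birkhoff's theorem give
$$K(1-\ell)^2\le\|R\|_F^2\le K(1-\ell),\qquad\|R\|_*\le K\sqrt{1-\ell}.\tag{B.2}$$
We put $S_t=\sqrt{s/\lambda}\,M_t$.

### B.1. The rate at which information arrives

Let each edge of each layer appear at an independent uniform time in $[0,1]$. Write $A_e(\tau)$ for the resulting counting processes, where $e=(t,\{i,j\})$, and $\mathcal F_\tau$ for their history. The idea is that information about $z$ arrives at a definite rate as long as two posterior samples disagree. The total information is at most $n\log K$, so they cannot disagree for too long.

Let $V$ be a finite-valued function of $(z,M)$ that determines $z$. Let $\Xi$ be finite-valued side information with $H(\Xi\mid z)\le n$. It may depend on the whole history.

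At time $\tau$, use fresh randomness to draw $V'$ from the law of $V$ given $(\Xi,\mathcal F_\tau)$. Let $z'$ be its labelling, and define
$$R=U_z^\top U_{z'},\qquad\Lambda=\mathbf I-(RR^\top)^{1/2},\qquad\hat S_t=\mathbb E[S_t\mid V,\Xi,\mathcal F_\tau],$$
$$\vartheta(\tau)=\frac{\mathbb E\operatorname{tr}\Lambda}K,\qquad\Gamma(\tau)=\frac1{TK}\sum_t\mathbb E\operatorname{tr}(\Lambda\hat S_t^2).$$
Note that $0\preceq\Lambda\preceq\mathbf I$. If $\Xi$ is constant, then $z'$ is an estimator, and (B.2) gives
$$\vartheta(\tau)\ge1-\sqrt{1-\mathcal R}.\tag{B.3}$$

Let $f_t$ be any symmetric matrix computed from $(V,\mathcal F_\tau)$ and independent randomness. Expanding $\operatorname{tr}\Lambda(\hat S_t-f_t)^2\ge0$ gives
$$\mathbb E\operatorname{tr}(\Lambda\hat S_t^2)\ge\mathbb E\operatorname{tr}\Lambda\big[S_t^2-(S_t-f_t)^2\big].\tag{B.4}$$

**Lemma B.1.** *For any prior, $p\le1/2$ and $0\le\tau_0<\tau_1\le1$,*
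$$\Big(\frac{TK^2}4\int_{\tau_0}^{\tau_1}\Gamma\,d\tau\Big)^{1/2}\le H(V\mid\Xi,\mathcal F_{\tau_0})^{1/2}+C(n+Td^2)^{1/2}.$$

*Proof.* The function $\psi(a,b)=a\log(a/b)-a+b$ is jointly convex, and
$$\psi(a,b)\ge\tfrac12(a\wedge1-b\wedge1)^2.\tag{B.5}$$
We use two standard facts about counting processes [1, 6]. Intensities in a smaller filtration are conditional expectations of those in a larger one. The relative entropy between two laws is the expected integral of $\psi$ of their intensities.

Write $M_e=(M_t)_{z_iz_j}$. Given $(z,M)$, the intensity of $A_e$ is $p\alpha_e$, where
$$\alpha_e=\frac{M_e(1-A_e(\tau-))}{1-\tau pM_e},\qquad\mathbb E(\alpha_e-M_e)^2\le Cp.\tag{B.6}$$
Let $p\beta_e$ be the intensity given $(z,M,\Xi)$. It exists because conditioning on $\Xi$ preserves absolute continuity. Let $\mathbb E_1$ and $\mathbb E_0$ be the conditional expectations given $(V,\Xi,\mathcal F_\tau)$ and $(\Xi,\mathcal F_\tau)$. With integrals over $[\tau_0,\tau_1]$,
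$$p\,\mathbb E\int\sum_e\psi(\mathbb E_1\beta_e,\mathbb E_0\beta_e)=I(V;\mathcal F_{\tau_1}\mid\Xi,\mathcal F_{\tau_0})\le H(V\mid\Xi,\mathcal F_{\tau_0}).$$
For $i=0,1$, Jensen's inequality gives
$$p\,\mathbb E\int\sum_e\psi(\mathbb E_i\beta_e,\mathbb E_i\alpha_e)\le p\,\mathbb E\int\sum_e\psi(\beta_e,\alpha_e)\le H(\Xi\mid z,M)\le n.$$
Combining these with (B.5), (B.6) and the triangle inequality in $L^2$, we obtain
$$\Big(\frac p2\,\mathbb E\int\sum_e(\mathbb E_1M_e-\mathbb E_0M_e)^2\Big)^{1/2}\le H(V\mid\Xi,\mathcal F_{\tau_0})^{1/2}+C(n+Td^2)^{1/2}.\tag{B.7}$$

Let $\hat S_t'$ be $\hat S_t$ evaluated at $V'$. A conditional variance is half the mean squared difference of two conditionally independent copies. Allowing for the missing diagonal entries, we get
$$\frac p2\sum_e\mathbb E(\mathbb E_1M_e-\mathbb E_0M_e)^2\ge\frac K8\sum_t\mathbb E\|U_z\hat S_tU_z^\top-U_{z'}\hat S_t'U_{z'}^\top\|_F^2-Td.$$
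The singular values of $R$ lie in $[0,1]$. Expanding in its singular bases gives
$$2\operatorname{tr}(\hat S_tR\hat S_t'R^\top)\le\operatorname{tr}\big[(RR^\top)^{1/2}\hat S_t^2\big]+\operatorname{tr}\big[(R^\top R)^{1/2}(\hat S_t')^2\big].$$
Since $V$ and $V'$ are exchangeable, each expected squared norm above is at least $2\,\mathbb E\operatorname{tr}(\Lambda\hat S_t^2)$. Insert this in (B.7) and use $d\ge1$. ∎

### B.2. Denoising the layers

Take $V=z$ and $F\in\{F_1,F_2\}$. Call a sequence of priors *$F$-regular* if, for every sequence of admissible $\Xi$ and every fixed $\tau\in(0,1]$,
$$\Gamma(\tau)\ge sF'(\tau s)\,[\vartheta(\tau)-o(1)].$$
Suppose this holds, and that $\vartheta(\tau)\ge x_n-o(1)$ for each $\tau\in(\tau_0,\tau_1)$, where $x_n\in[0,1]$. We have $\Gamma\ge0$ and $sF'(\tau s)\le CF(s)$. Dominated convergence therefore gives
$$\int_{\tau_0}^{\tau_1}\Gamma\,d\tau\ge x_n[F(\tau_1s)-F(\tau_0s)]-o(F(s)).\tag{B.8}$$

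Given $z$, let $\hat M_t$ be the matrix of block edge densities at time $\tau$, divided by $\tau p$. Write
$$Y_t=\sqrt{\tau s/\lambda}\,\hat M_t=\sqrt\tau\,S_t+\Delta_t.$$
Given $(z,M)$, the entries of the $\Delta_t$ are centred and independent up to symmetry. Their variances are at most $1/K$ off the diagonal and $4/K$ on it. Their fourth moments are at most $CK^{-2}(1+1/(\tau m^2p))$. Since $m^2p\ge1/K$, conditionally on $(z,M)$ we have
$$\mathbb E\Delta_t^2\preceq(1+3/K)\mathbf I,\qquad\mathbb E\|\Delta_t^2-\mathbb E\Delta_t^2\|_F^2\le CK/\tau.\tag{B.9}$$

**Lemma B.2.** *If $T\ge T_1$, every sequence of priors on $\mathcal Z\times\Theta_2$ is $F_2$-regular.*

*Proof.* Put $a=\tau s/(1+\tau s)=F_2'(\tau s)$ and $f_t=aY_t/\sqrt\tau$. Then
$$S_t^2-(S_t-f_t)^2=(2a-a^2)S_t^2+\frac{a(1-a)}{\sqrt\tau}(S_t\Delta_t+\Delta_tS_t)-\frac{a^2}\tau\Delta_t^2.$$
Average over $t$ and take the trace against $\Lambda$.

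Let $\bar S=(T^{-1}\sum_tS_t^2)^{1/2}\succeq\sqrt s\,\mathbf I$ and $D=T^{-1}\sum_t\bar S^{-1}S_t\Delta_t$. By (B.9), $\mathbb E\|D\|_F^2\le CK/T$. For $\varepsilon\in(0,1)$, the middle term contributes at most
$$\frac{2a}{\sqrt\tau}|\operatorname{tr}(\Lambda\bar SD)|\le a\varepsilon\operatorname{tr}(\Lambda\bar S^2)+\frac a{\varepsilon\tau}\|D\|_F^2$$
in absolute value. For the last term, (B.9), Cauchy–Schwarz and $T\to\infty$ give
$$\mathbb E\operatorname{tr}\Big(\Lambda\,T^{-1}\sum_t\Delta_t^2\Big)\le K[\vartheta(\tau)+o(1)].$$
Neither bound needs $\Lambda$ to be independent of the noise.

Now $(2a-a^2)s-a^2/\tau=as$ and $a^2/\tau\le as$. So (B.4) gives
$$\Gamma(\tau)\ge as\Big[\vartheta(\tau)-\varepsilon-\frac C{\varepsilon\tau Ts}-o(1)\Big].$$
By (B.1), $Ts\to\infty$. Let $\varepsilon\to0$. ∎

When $s_0\in(0,\infty)$ we also need nonlinear denoisers. In this case $m^2p=sK/\lambda\to\infty$. Add to each entry of $Y_t$ above the diagonal a fresh centred Gaussian of variance $(1-(\hat M_t)_{ab})_+/K$, and keep the matrix symmetric. Call the result $\tilde Y_t$.

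After multiplication by $\sqrt K$, each off-diagonal entry of $\tilde Y_t-\sqrt\tau S_t$ converges to a standard Gaussian in law and in second moment. The convergence is uniform in $(M_t)_{ab}\in[0,1]$. Hence, given $(z,M)$, there is a coupling with independent GOE matrices $N_t$ such that
$$\mathbb E\|\tilde Y_t-\sqrt\tau S_t-N_t\|_F^2=o(K)\quad\text{uniformly.}\tag{B.10}$$
A Lipschitz function on $\mathbb R$ acts on symmetric matrices as a Lipschitz map for the Frobenius norm. So (B.10) transfers Gaussian risk bounds to $\tilde Y_t$.

### B.3. Learning almost all of the entropy

**Lemma B.3.** *Suppose the priors are $F$-regular and $TK^2F(s)/4\ge(1+\eta)n\log K$. Then $H(z\mid\mathcal F_{\tau_1})=o(n\log K)$ for some fixed $\tau_1<1$.*

*Proof.* Since $sF'(\tau s)\le CF(s)$, we can fix $\tau_1<1$ with
$$TK^2F(\tau_1s)/4\ge(1+\eta/2)\,n\log K.$$
Fix $\delta>0$. For a set $W\subset[n]$ determined by $(z,\mathcal F_{\tau_1})$, put $\Xi_W=(W,z|_W)$. This is admissible, because $H(\Xi_W\mid z)\le n\log2$. Choose $W$ to maximize, up to an additive error of one,
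$$\delta\,\mathbb E|W|\log K-H(\Xi_W\mid\mathcal F_{\tau_1}).$$
Let $\bar w=1-\mathbb E|W|/n$. Comparison with the empty set, and counting, give
$$H(\Xi_W\mid\mathcal F_{\tau_1})\le\delta n\log K+1,\qquad H(z\mid\Xi_W)\le\bar w\,n\log K.\tag{B.11}$$
We show that $\bar w\to0$.

Take $\Xi=\Xi_W$ and $\tau\le\tau_1$, and fix a positive integer $q$. Call a cell $\{i\notin W:z_i=a,\ z_i'=b\}$ *heavy* if it has at least $m/q$ nodes. Let $W'$ be the union of $W$ and the heavy cells.

Fix the random seed used to draw $z'$. Then $z'$ is a function of $(\Xi_W,\mathcal F_{\tau_1})$, and $W'$ is a competitor to $W$. Each class of $z'$ contains at most $q$ heavy cells. To describe $\Xi_{W'}$, it is enough to list $q$ labels for each class and give one of $q+1$ symbols for each node. Hence
$$H(\Xi_{W'}\mid\Xi_W,\mathcal F_{\tau_1})\le qK\log K+n\log(q+1)=O(n).$$
The choice of $W$ now forces $\mathbb E|W'\setminus W|=O(n/\log K)$. This holds for every seed, and so on average.

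Split $R$ into the contributions of $W'$ and of its complement. The first has nuclear norm at most the sum of its entries, which is $|W'|/m$. The second has entries at most $1/q$ and total sum at most $K$. Its nuclear norm is therefore at most $\sqrt K\sqrt{K/q}$. As $q$ is arbitrary, $\vartheta(\tau)\ge\bar w-o(1)$.

Apply Lemma B.1 on $[0,\tau_1]$, together with (B.8) and (B.11). By (B.1), $n+Td^2=o(TK^2F(s))$. We obtain
$$\bar w\le\frac{\bar w}{1+\eta/2}+o(1).$$
So $\bar w\to0$, and (B.11) gives $H(z\mid\mathcal F_{\tau_1})\le(\delta+o(1))\,n\log K$. Finally, $\delta$ is arbitrary and $\tau_1$ does not depend on it. ∎

### B.4. Proofs of the upper bounds

**Theorem 4.4 (upper bound) and Theorem 4.1(3).** Let $T\ge(1+\eta)T_2$, and take any priors on $\mathcal Z\times\Theta_2$. Lemmas B.2 and B.3 give $H(z\mid\mathcal F_{\tau_1})=o(n\log K)$.

Apply Lemma B.1 on $[\tau_1,1]$ with $\Xi$ constant. By convexity, $F_2(s)-F_2(\tau_1s)\ge(1-\tau_1)F_2(s)$. So (B.3) and (B.8) give $1-\sqrt{1-\mathcal R}\to0$. Hence $\mathcal R_2\to0$.

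Theorem 4.1(3) follows, because $\mathcal R_1\le\mathcal R_2$ and $T_1\sim T_2$ when $s_0\in\{0,\infty\}$. ∎

**Theorem 4.1(2).** By part 3, we may assume $s_0\in(0,\infty)$. Suppose that $\mathcal R\to1$ along some sequence of priors on $\mathcal Z\times\Theta_1$. Choose numbers $r_t\in[0,\lambda_{\min}(S_t^2)]$, depending on $M$, whose average is exactly $s$.

Fix an integer $J$ and $\varepsilon>0$, and put $\tau_j=j/J$. For each $t$ and $1\le j<J$, let $\xi_{tj}\in\mathcal X$ be given by Lemma A.3 for the pair $(\sqrt{\tau_j}S_t,\tau_jr_t)$. Take $V=(z,(\xi_{tj}))$ and $\Xi$ constant. Then $H(V)\le n\log K+O(T)$, and (B.3) gives $\mathbb E\|R\|_*=o(K)$ uniformly in $\tau$.

For $\tau\in[\tau_j,\tau_{j+1}]$, form $\tilde Y_t$ at time $\tau_j$ and use
$$f_t=\big(\tilde Y_t-\xi_{tj}(\tilde Y_t)\big)/\sqrt{\tau_j}.$$
We have
$$\operatorname{tr}(\Lambda\tau_jS_t^2)\ge\tau_jr_t(K-\|R\|_*)+\operatorname{tr}\min(\tau_jS_t^2-\tau_jr_t\mathbf I,L)-L\|R\|_*.$$
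Also $\operatorname{tr}\Lambda(S_t-f_t)^2\le\|S_t-f_t\|_F^2$, and Lemma A.3 with (B.10) bounds the mean of the right side. The truncated traces cancel in (B.4). By Lemma A.4(2), what remains is
$$\Gamma(\tau)\ge\mathbb E\,\frac1T\sum_tr_tF_1'(\tau_jr_t)-\varepsilon(J+s)-o(1).$$
Since $F_1$ is convex, summing over $j$ and applying Jensen's inequality in $t$ gives
$$\int_0^1\Gamma\,d\tau\ge F_1\big((1-1/J)s\big)-\varepsilon(J+s)-o(1).$$
On the other hand, Lemma B.1 gives $\int_0^1\Gamma\,d\tau\le F_1(s)/(1+\eta)+o(1)$. Choosing $J$ large and then $\varepsilon$ small gives a contradiction. ∎

## Appendix C. Lower Bounds

We use two standard properties of $O^0$.

First, a 1-Lipschitz function of a Haar rotation in $SO(k)$ deviates from its mean by $x$ with probability at most $2e^{-kx^2/C}$ [18]. The matrix $O^0$, before its random sign is applied, is a $C$-Lipschitz function of that rotation.

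Second, by Schur's lemma, the covariance of $O^0$ on the traceless symmetric operators of $\mathbf 1^\perp$ is the identity multiplied by
$$\frac{2\|O^0\|_F^2}{(k-1)(k+2)}=\frac{2+o(1)}K.\tag{C.1}$$

### C.1. Properties of the priors

*Proof of Lemma 3.1.* The entries of $O^0$ are centred. Concentration for each entry, and for the entrywise $\ell^4$ norm, gives $\mathbb P(\mathcal G)\to1$.

Expand (3.1) to first order. The remainder in $(M_t)_{ab}$ is at most $Cp\lambda(O_t)_{ab}^2$. Its absolute row sums, and hence its operator norm, are $O(p\lambda)=o(\sqrt\lambda)$. So $M_t=c\mathbf J+\sqrt{\lambda'}O_t+o(\sqrt\lambda)$ in operator norm, uniformly in $\lambda'$. The main term has square $c^2K\mathbf J+\lambda'O_t^2$, whose eigenvalue on $\mathbf 1$ is $c^2K^2\gg\lambda$.

For List 1, $O_t^2\succeq\mathbf I$ on $\mathbf 1^\perp$. For List 2, $\mathbb EO_t^2=\mathbf I+o(1)$ on $\mathbf 1^\perp$. Since $T_1\gg\log K$, the matrix Hoeffding inequality [24] gives $T^{-1}\sum_tO_t^2=\mathbf I+o(1)$ there with probability tending to one. Now let $\lambda'/\lambda$ decrease to one slowly enough. ∎

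**Lemma C.1.** *If $s_0\in(0,\infty)$ and $T\to\infty$, then $\pi_1$ is $F_1$-regular.*

*Proof.* For $\xi\in C_c^\infty$, use
$$f_t=\big[\tilde Y_t-\xi\big(\tilde Y_t-\sqrt{\tau s/\lambda}\,c\mathbf J\big)\big]/\sqrt\tau.$$
Couple each $O_t$ with an unconditioned copy $O_t^0$ so that they agree with probability $1-o(1)$. By (3.2) and (B.10), $\sqrt\tau(f_t-S_t)$ is within $o(K)$, in mean squared Frobenius norm, of
$$D_t=N_t-\xi(\sqrt{\tau s}\,O_t^0+N_t).$$
The $D_t$ are i.i.d., with $\|\mathbb ED_t^2\|\le C$ and $\mathbb E\|D_t^2\|_F^2\le CK$. By invariance, $\mathbb ED_t^2$ is a scalar matrix plus a multiple of $\mathbf J$. By (A.2), we can choose $\xi$ so that the scalar is eventually at most $1-\Phi_{\tau s}+\varepsilon$. Hence
$$\mathbb E\operatorname{tr}\Big(\Lambda\,T^{-1}\sum_tD_t^2\Big)\le K(1-\Phi_{\tau s}+\varepsilon)\,\vartheta(\tau)+o(K).$$
Apply (B.4) with $S_t^2\succeq s\mathbf I$, and note that $s-(1-\Phi_{\tau s})/\tau=sF_1'(\tau s)$. ∎

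**Lemma C.2.** *If $O,O'$ are independent and $a=o(K)$, then $\log\mathbb Ee^{a\operatorname{tr}OO'}\le(1+o(1))a^2$.*

*Proof.* First omit the conditioning and the random signs, and work on $\mathbf 1^\perp$. Fix $O'$ and put $X=\operatorname{tr}OO'$. Let $\partial_{ij}$ be the derivative along conjugation of $O$ by rotations of the $(i,j)$-plane. Since $O$ is traceless,
$$\sum_{i<j}\partial_{ij}^2X=-2kX,\qquad\sum_{i<j}(\partial_{ij}X)^2=2\|[O,O']\|_F^2.$$
Integration by parts for Haar measure gives
$$k\,\mathbb E[Xe^{aX}]=a\,\mathbb E\big[\|[O,O']\|_F^2\,e^{aX}\big].$$
Differentiating at $a=0$ and using (C.1), we find $\mathbb E\|[O,O']\|_F^2=(2+o(1))k$.

By concentration, this squared norm exceeds $(2+\varepsilon)k$ with probability at most $e^{-k^2/C_\varepsilon}$. It is always $O(k)$, and the density $e^{aX}/\mathbb Ee^{aX}$ is at most $e^{o(k^2)}$. So the derivative of $\log\mathbb Ee^{aX}$ is at most $(2+o(1))|a|$ in absolute value. Integration gives the claimed bound for both signs of $a$.

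The random signs replace $e^{aX}$ by $\cosh aX$. With $\theta=\mathbb P(\mathcal G)^{-2}\to1$, the conditional mean of $\cosh aX$ is at most
$$1+\theta(\mathbb E\cosh aX-1)\le(\mathbb E\cosh aX)^\theta.\qquad∎$$

### C.2. The information in one layer

Let $Q$ be the Erdős–Rényi law with edge probability $pc$. Let $\mathcal D$ be the relative entropy with respect to $Q$ of the law of one layer given $z$, with $O$ averaged out.

**Lemma C.3.** *Under $\pi_j$, $\mathcal D\le(1+o(1))K^2F_j(s)/4$.*

*Proof.* Put $u=\sqrt{\lambda'}\,O$, $\mu=m^2p_0$ and $s'=\mu\lambda'/K\sim s$. Then $|u_{ab}|\le\delta_n$. By (3.1), each edge is the indicator that a Poisson variable is positive, and the block totals of these variables are sufficient.

By data processing, it is enough to bound the relative entropy of counts
$$n_{ab}\sim\mathrm{Poisson}(\mu_{ab}(1+u_{ab})),\qquad a\le b,$$
with respect to their law at $u=0$. Here $\mu_{ab}=\mu$ for $a<b$. We have raised $\mu_{aa}$ to $\mu/2$, which is allowed because thinning undoes it. Let $\mathcal L$ be the likelihood ratio of the mixture.

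*Case $s_0=\infty$.* By convexity,
$$\mathcal D\le\mathbb E\sum_{a\le b}\mu_{ab}\,\psi(1+u_{ab},1)=(1+o(1))K^2s/4.$$

*Case $0<s_0<\infty$.* Put $y_{ab}=(n_{ab}-\mu_{ab})/\sqrt{\mu_{ab}}$ and $w_{ab}=\sqrt{\mu_{ab}}\,u_{ab}$. The Euclidean norm $|w|$ is $O(K)$. Given $O$, the log-likelihood ratio is
$$\langle y,w\rangle-\tfrac12|w|^2+O(\delta_n)(K|y|+K^2).$$
Let $g(y)=\log\mathbb E\exp(\langle y,w\rangle-|w|^2/2)$, with $w$ formed from the unconditioned $O^0$. Then $\log\mathcal L\le g(y)+o(K|y|+K^2)$, and $g$ is $O(K)$-Lipschitz.

Since $\mu\to\infty$ and $\mathbb P(\mathcal G)\to1$, we can couple $y$ with the sum of the unconditioned $w$ and a standard Gaussian vector, at mean squared distance $o(K^2)$. So $\mathcal D$ is at most the relative entropy of $\sqrt{s'}\,O^0+N$ with respect to $N$, plus $o(K^2)$. Apply Lemma A.4(1).

*Case $s_0=0$.* The plain second moment loses a factor of two, so we tilt it. For any function $g$, Jensen's inequality gives
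$$\mathbb E\log\mathcal L\le\mathbb Eg+\log\mathbb E_{\rm null}[\mathcal L^2e^{-g}].\tag{C.2}$$
Take $g=\frac{s'}2\sum_{a<b}\chi(n_{ab})$, where $\chi(i)=((i-\mu)^2-i)/\mu$. On the nonnegative integers, $\chi\ge-2$. Under $\mathrm{Poisson}(\mu(1+x))$,
$$\mathbb E\chi=\mu x^2,\qquad\mathbb E\chi^2=2(1+x)^2+4\mu x^2(1+x)+\mu^2x^4,$$
and Taylor's inequality gives
$$\log\mathbb Ee^{-s'\chi/2}\le-\tfrac12s'\mu x^2+\tfrac18s'^2e^{s'}\,\mathbb E\chi^2.\tag{C.3}$$
On $\mathcal G$, the diagonal contributes only $O(\log K)$ to $\|O\|_F^2$. Hence $\mathbb Eg=(\frac14+o(1))K^2s^2$.

Expand $\mathcal L^2$ using independent copies $u,u'$. Weighting the null law by their two likelihood ratios gives the factor $\exp(\frac12Ks'\operatorname{tr}OO')$ times a product Poisson law with $x_{ab}=u_{ab}+u'_{ab}+u_{ab}u'_{ab}$. By the definition of $\mathcal G$, uniformly,
$$\max|x_{ab}|=o(1),\qquad\sum_{a<b}\mu x_{ab}^2=(1+o(1))K^2s+Ks'\operatorname{tr}OO',\qquad\sum_{a<b}\mu^2x_{ab}^4=O(K^2s^2).$$
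Summing (C.3) over $a<b$ gives
$$\log\mathbb E_{\rm null}[\mathcal L^2e^{-g}]\le\big(-\tfrac12+\tfrac18+o(1)\big)K^2s^2+\log\mathbb E\exp\big\{\tfrac12Ks'(1-s')\operatorname{tr}OO'\big\}.$$
By Lemma C.2, the last term is at most $(\frac14+o(1))K^2s^2$. So (C.2) is at most $(\frac18+o(1))K^2s^2$, as required. ∎

### C.3. Proofs of the lower bounds

We prove Theorem 4.1(1) and the lower bound of Theorem 4.4 together. Let $T\le(1-\eta)T_j$ and use the prior $\pi_j$. For $j=2$ we may assume $T\ge T_1/2$, since otherwise the result for $j=1$ applies. By Lemma 3.1, it suffices to show that the Bayes risk tends to one.

*Step 1: slightly above the threshold, the information saturates.* Fix $\delta>0$ and extend the sample to $T'=\lceil(1+\delta)T_j\rceil$ layers. We claim that
$$I(z;A^{(1)},\dots,A^{(T')})\ge(1-o(1))\,n\log K.\tag{C.4}$$
Since $H(z)\ge n\log K-n$, this follows from Lemma B.3 once regularity is known.

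- For $j=1$ and $s_0\in(0,\infty)$, use Lemma C.1.
- For $j=1$ and $s_0\in\{0,\infty\}$, use Lemma B.2 and $F_1\sim F_2$.
- For $j=2$, apply Lemma B.2 to $\pi_2$ conditioned on $\Theta_2$. Removing the conditioning adds $o(n\log K)$ to the conditional entropy.

*Step 2: below the threshold, the next layer looks like noise.* Put
$$\kappa_t=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(A^{(t+1)}\mid A^{(1)},\dots,A^{(t)})\,\big\|\,Q\big).$$
The layers are i.i.d. given $z$. So layer $t+1$ adds information $\mathcal D-\kappa_t$, and $\kappa_t$ is nonnegative and nondecreasing. Lemma C.3 and (C.4) give
$$(T'-T)\,\kappa_T\le\sum_{t<T'}\kappa_t\le(\delta+o(1))\,n\log K.$$
Since $T'-T\ge\eta T_j$ and $\delta$ is arbitrary,
$$\kappa_T=o\big(K^2\min(s,s^2)\big).\tag{C.5}$$

*Step 3: a useful estimator would predict the next layer.* Let $\hat z$ be any estimator based on the first $T$ layers. Reveal layer $T+1$ in continuous time as in §B.1, and write $A(\tau)$ for its adjacency matrix at time $\tau$. Let $D$ be the $n\times n$ matrix with zero diagonal and other entries $(M_{T+1})_{z_iz_l}-c$. Let $\bar D_\tau$ be its conditional mean given $\hat z$ and the history of this layer.

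By convexity, the mean relative entropy of this layer given $\hat z$, with respect to $Q$, is at most $\kappa_T$. The intensity formula, (B.5) and (B.6) then give
$$p\int_0^1\mathbb E\|\bar D_\tau\|_F^2\,d\tau\le C(\kappa_T+d^2).\tag{C.6}$$

Put $x=p\,\mathbb E\|U_{\hat z}^\top DU_{\hat z}\|_F^2$. Consider the observable matrix
$$U_{\hat z}^\top\big[A(\tau)-\tau pc(\mathbf J-\mathbf I)\big]U_{\hat z}.$$
It equals $\tau p\,U_{\hat z}^\top DU_{\hat z}$ plus centred noise of mean squared norm at most $2pK^2$. Its mean inner product with $U_{\hat z}^\top\bar D_\tau U_{\hat z}$ is $\tau x$. So Cauchy–Schwarz gives
$$p\,\mathbb E\|\bar D_\tau\|_F^2\ge\frac{\tau^2x^2}{x+2K^2}.$$
Together with (B.1), (C.5) and (C.6), this forces $x=o(K^2s)$.

Let $R=U_z^\top U_{\hat z}$. By (3.2), $\sqrt p\,U_{\hat z}^\top DU_{\hat z}$ differs from $\sqrt{Ks}\,R^\top O_{T+1}R$ by $o(K\sqrt s)$ in Frobenius norm. Here the deleted diagonal contributes at most $\sqrt d=o(K\sqrt s)$. Hence
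$$\mathbb E\|R^\top O_{T+1}R\|_F^2=o(K).$$
The matrices $R$ and $O_{T+1}$ are independent, and $\mathbb P(\mathcal G)\to1$. So the same bound holds with $O^0$ in place of $O_{T+1}$.

Put $B=RR^\top-\mathbf J/K$, which is a positive semidefinite operator on $\mathbf 1^\perp$. By (C.1),
$$\mathbb E\big[\|R^\top O^0R\|_F^2\mid R\big]=\frac{2+o(1)}K\Big[\frac{(\operatorname{tr}B)^2+\operatorname{tr}B^2}2-\frac{\operatorname{tr}B^2}k\Big]\ge(1-o(1))\frac{(\|R\|_F^2-1)^2}K.$$
Therefore $\mathbb E\|R\|_F^2=o(K)$, and (B.2) gives $\mathbb E\,\ell(z,\hat z)\to1$. ∎
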